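# Controlled Query Evaluation beyond Acyclic Epistemic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Controlled Query Evaluation over DL-Lite$_\mathcal R$ ontologies with policies made of epistemic dependencies. Skeptical entailment of unions of conjunctive queries is known to be coNP-complete in data complexity, and first-order rewritable for acyclic policies. The latter result survives the addition of *release conditions*, that is, denials and consent rules with fresh head predicates. We determine exactly when rewritability of this kind holds. For every TBox, policy and query, either entailment is first-order rewritable under all such additions, or under one of them it is not in AC$^0$ and, unless FPT = W[1], not in PTIME.

The rewritable side contains a polynomial-time recognizable class that extends acyclic policies with recursive components built from linear, transitivity and certain inheritance dependencies. For this class we compute rewritings in single exponential time, whereas the known construction for acyclic policies is doubly exponential. The boundary is undecidable in general. However, suppose that all dependencies other than denials are constant-free, have a connected body and have at most one frontier variable. Then it is decidable whether all queries are on the rewritable side, and if they are not, some addition makes some query coNP-complete.

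## 1 Introduction

In Controlled Query Evaluation (CQE), a system answers queries over an ontology while withholding whatever would let a user violate a data protection policy. Cima et al. [2024] proposed to write such policies as *epistemic dependencies* (EDs), which constrain what the user may know. For instance, a health authority may adopt the rule

$$\delta_1=\forall x\,\big(K\,\mathsf{Outbreak}(x)\to K\,\mathsf{Notified}(x)\big),$$

by which an outbreak in a unit can be revealed only if the unit has been notified.

Their semantics is based on the *optimal CQ-censors* of [Lembo et al., 2019], which are the maximal sets of entailed Boolean conjunctive queries (BCQs) that comply with the policy. A union of BCQs (BUCQ) is *SC-entailed* if it follows from each optimal censor, and *IC-entailed* if it follows from their intersection. For DL-Lite$_\mathcal R$, Cima et al. proved that both problems are coNP-complete in data complexity, and that they are first-order (FO) rewritable, hence in AC$^0$, when the policy is acyclic.

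Acyclicity excludes many natural rules, such as

$$\delta_2=\forall x,y\,\big(K(\mathsf{Outbreak}(x)\wedge\mathsf{partOf}(x,y))\to K\,\mathsf{Outbreak}(y)\big),$$

$$\delta_3=\forall x,y,z\,\big(K(\mathsf{partOf}(x,y)\wedge\mathsf{partOf}(y,z))\to K\,\mathsf{partOf}(x,z)\big).$$

It does have a property worth keeping. A designer can add to an acyclic policy any denial, and any rule that, like $\delta_1$, makes a disclosure depend on a new kind of authorization. The policy stays acyclic. We call such rules *release conditions*, and the resulting policy an *extension* of the original one.

In this paper we identify the largest class of policies that is closed under extensions and enjoys FO-rewritability. The boundary is not simply a matter of how much recursion a policy has. Over the empty TBox, some extension of $\{\delta_1,\delta_2\}$ has a coNP-complete query, whereas all queries are FO-rewritable under all extensions of $\{\delta_1,\delta_2,\delta_3\}$.

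Related rewritability results concern other semantics. Marconi et al. [2025] treat EDs with censors made of ground atoms. Marconi and Rosati [2024] treat database repairs, under combinations of acyclic, linear, full and sticky dependencies. Cuenca Grau et al. [2015] relate a different CQE problem to Datalog boundedness. For EDs under CQ-censors, we know of no rewritability result beyond the acyclic case.

We borrow several ideas. The policy closure and the use of *clashes* come from [Cima et al., 2024]. Our incremental layers adapt the increment boundedness of Dong and Su [1995]. The use of automata for monadic recursion goes back to Cosmadakis et al. [1988], and our undecidability proof follows the pattern of Gaifman et al. [1993]. Drawing a tractability boundary by reductions from the parameterized clique problem is in the spirit of Grohe [2007].

Our results, all for DL-Lite$_\mathcal R$ TBoxes, are the following.

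- We define a property of a TBox, a policy and a BUCQ, called *locality* (Section 4). If it holds, SC-entailment is FO-rewritable under every extension. If it fails, then under some extension SC-entailment is not in AC$^0$, and not in PTIME unless FPT = W[1]. Locality is undecidable (Section 5.1).
- We give a sufficient condition for locality that is checked on each recursive component of the policy. It covers the *simple* policies, a syntactic class that strictly contains the acyclic ones. For these we obtain clashes of polynomial length and rewritings of single exponential size. Both bounds improve exponentially on those given for acyclic policies in [Cima et al., 2024] (Section 5.2).
- We consider *unary* policies, whose EDs other than denials are constant-free, have a connected body and have at most one frontier variable. For these it is decidable whether all queries are local. If they are not, entailment of some BCQ under some extension is coNP-complete (Section 5.3).

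| Policy | Case | Data complexity of SC-entailment | Recognizing the case |
|---|---|---|---|
| Simple (includes acyclic) | always | in AC$^0$ for all extensions and BUCQs | PTIME |
| Unary | bounded | in AC$^0$ for all extensions and BUCQs | decidable |
| Unary | unbounded | coNP-complete for some extension and BCQ | decidable |
| Arbitrary | query local | in AC$^0$ for all extensions | undecidable |
| Arbitrary | query not local | for some extension, not in AC$^0$, and not in PTIME unless FPT = W[1] | undecidable |

*Table 1: Summary of the results.*

Proofs that do not appear in the main text are in the appendix.

## 2 Preliminaries

Predicates are unary (*concepts*) or binary (*roles*). An *ABox* is a finite set of atoms over constants and labeled nulls, the nulls being read existentially. It is *ground* if it has no nulls. A DL-Lite$_\mathcal R$ *TBox* $\mathcal T$ is a finite set of inclusions $B\sqsubseteq B'$, $R\sqsubseteq R'$ and disjointness axioms $B\sqsubseteq\neg B'$, $R\sqsubseteq\neg R'$. Here $R,R'$ are roles or inverse roles, and $B,B'$ are concept names or have the form $\exists R$. All TBoxes in this paper are of this kind.

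A predicate *reaches* another if a possibly empty chain of inclusions of $\mathcal T$, each read from left to right, leads from the first to the second.

A *conjunctive query* (CQ) is a nonempty conjunction of atoms with some variables existentially quantified, or the special query $\bot$. A BCQ is a CQ without free variables. We identify BCQs up to variable renaming and the order and repetition of atoms, and we treat a BUCQ as the set of its disjuncts. A *subquery* of a BCQ keeps a nonempty subset of its atoms. A CQ is *connected* if its atoms cannot be split into two nonempty groups with no term in common.

The length $\mathit{Len}(p)$ is the number of atoms of $p$, with $\mathit{Len}(\bot)=1$. The length of a finite set of BCQs is the sum of the lengths of its members. We write $\mathbf{BCQ}_k$ for the BCQs of length at most $k$, and $\mathbf{BCQ}_k[\Sigma]$ for those among them whose predicates are in $\Sigma$. Both contain $\bot$. We abbreviate $X\cup\{p\}$ as $X+p$.

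Let $\mathcal T^+$ consist of the inclusions of $\mathcal T$. For a set $X$ of BCQs over finitely many constants, $\mathit{Cn}(X)$ contains the BCQs entailed by $\mathcal T^+\cup(X\setminus\{\bot\})$, together with $\bot$ if $\mathcal T\cup X$ has no model. Thus an inconsistency is recorded but does not make every query derivable. For an ABox $\mathcal A$, $\mathit{Cn}(\mathcal A)$ is defined in the same way.

We use the canonical models and the algorithm $\mathit{PerfectRef}$ of [Calvanese et al., 2007]. Given a CQ $p$, the algorithm computes in exponential time a union of CQs, none longer than $p$. Evaluated over an ABox consistent with $\mathcal T$, this union gives the certain answers to $p$. We take $\mathit{PerfectRef}(\bot)$ to be false. The following facts are standard consequences of these two tools.

**Proposition 1.**

*(a) A BCQ $p\ne\bot$ is in $\mathit{Cn}(X)$ iff it maps homomorphically into the canonical model of $X$. This model is obtained by gluing the members of $X$ along their constants, adding atoms on single terms and on already adjacent terms, and attaching trees of new elements to single terms. If $\mathcal T\cup X$ has a model, then it entails a BUCQ iff some disjunct is in $\mathit{Cn}(X)$.*

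*(b) If $p\in\mathit{Cn}(X)$, then $p\in \mathit{Cn}(X')$ for a set $X'$ of subqueries of members of $X$ with the following properties. If $p\neq\bot$, then $\mathit{Len}(X')\le\mathit{Len}(p)$ and each predicate of $X'$ reaches a predicate of $p$. If $p=\bot$, then $\mathit{Len}(X')\le2$ and each predicate of $X'$ occurs in $\mathcal T$.*

*(c) Let $X_1$ and $X_2$ share no constant. A connected BCQ in $\mathit{Cn}(X_1\cup X_2)$ that mentions a constant of $X_1$ is in $\mathit{Cn}(X_1)$.*

Our lower bounds use the NP-complete problem of deciding whether an $n$-vertex graph has a clique of size $N$. An algorithm for it with running time $f(N)\cdot n^{O(1)}$, for a computable $f$, would imply FPT = W[1] [Downey and Fellows, 1995]. For each fixed $N$, constant-depth circuits for it need size $\omega(n^{N/4})$ [Rossman, 2008]. As inputs to circuits, ABoxes are encoded by the truth tables of their predicates over a finite set of terms.

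## 3 Framework

We first recall the framework of [Cima et al., 2024], and then introduce extensions and the closure operator used in our proofs.

**Epistemic dependencies.**

**Definition 1.** An *ED* is a sentence $\forall\vec x_1,\vec x_2\,(K q_b(\vec x_1,\vec x_2)\to Kq_h(\vec x_2))$, where the *body* $q_b$ and the *head* $q_h$ are CQs with exactly the free variables shown. The variables $\vec x_2$ are its *frontier variables*. A *policy* is a finite set of EDs.

An *instance* of an ED is a pair $(b,h)$ of BCQs obtained from $(q_b,q_h)$ by substituting constants for the free variables. A theory *satisfies* a policy if, for every instance $(b,h)$ of its EDs, it entails $h$ whenever it entails $b$. A *denial* is an ED with head $\bot$. EDs with body $\bot$ are vacuous, and we assume there are none.

**CQ-censors and entailment.**

**Definition 2.** A *CQE instance* $\mathcal E=\langle\mathcal T,\mathcal A,\mathcal P\rangle$ consists of a TBox, an ABox consistent with it, and a policy. A *CQ-censor* of $\mathcal E$ is a set $\mathcal C\subseteq\mathit{Cn}(\mathcal A)$ such that $\mathcal T\cup\mathcal C$ satisfies $\mathcal P$. It is *optimal* if it is maximal under inclusion. For a BUCQ $q$, we write $\mathcal E\models_{\rm SC}q$ if $\mathcal T\cup\mathcal C\models q$ for every optimal $\mathcal C$. We write $\mathcal E\models_{\rm IC}q$ if $q$ follows from $\mathcal T$ and the intersection of the optimal CQ-censors.

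In data complexity only $\mathcal A$ varies. We use two results of [Cima et al., 2024]. Both entailment problems are in coNP in data complexity, and $\mathcal E\models_{\rm IC}q$ iff $\mathcal E\models_{\rm SC}q_i$ for some $q_i\in q$.

Let $\mathcal I_\mathcal A$ be $\mathcal A$ viewed as an interpretation, with an extra concept $\mathit{Ind}$ that holds for constants and not for nulls. An *FO rewriting* of an entailment problem is an FO sentence, with equality, that is true in $\mathcal I_\mathcal A$ exactly when the entailment holds, for every $\mathcal A$ consistent with $\mathcal T$. FO-rewritable problems are in AC$^0$.

**Extensions.**

**Definition 3.** A finite set $\mathcal G$ of EDs is a set of *release conditions* for $\mathcal T$ and $\mathcal P$ if no predicate in a head of $\mathcal G$ occurs in $\mathcal T$, in $\mathcal P$, or in a body of $\mathcal G$. In this case $\mathcal P\cup\mathcal G$ is an *extension* of $\mathcal P$.

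In particular, $\mathcal P$ is an extension of itself, and adding denials always gives an extension.

**Closure.** For a policy $\mathcal Q$ and a set $X$ of BCQs, let $X^0=X$ and

$$X^{i+1}=X^i\cup\{h\mid (b,h)\text{ is an instance of an ED of }\mathcal Q\text{ and } b\in\mathit{Cn}(X^i)\}.$$

We call these steps *rounds* and put $\mathit{cl}_\mathcal Q(X)=\bigcup_i\mathit{Cn}(X^i)$. We omit the subscript when $\mathcal Q=\mathcal P$. A set $X$ is *$\mathcal Q$-closed* if $\mathit{cl}_\mathcal Q(X)=X$.

The closure mentions only constants of $X$ and $\mathcal Q$, so only finitely many heads are added. For fixed $\mathcal T$, $\mathcal Q$ and $k$, the set $\mathit{cl}_\mathcal Q(X)\cap\mathbf{BCQ}_k$ is computable in polynomial time from a finite $X$.

A *frame* for $\mathcal T$ and $\mathcal Q$ is a pair $(k,\Sigma)$ such that $k\ge2$ bounds the lengths of the CQs in $\mathcal Q$, and $\Sigma$ is a finite set containing the predicates of $\mathcal T$ and $\mathcal Q$. It is a frame for a BUCQ $q$ if moreover $q\subseteq\mathbf{BCQ}_k[\Sigma]$. Given a frame, $X^\circ$ denotes the set of subqueries of members of $X$ that lie in $\mathbf{BCQ}_k[\Sigma]$.

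**Lemma 1.** *Let $(k,\Sigma)$ be a frame for $\mathcal T$ and $\mathcal Q$.*

*(a) If a map $f$ on constants fixes those of $\mathcal Q$, then $f(\mathit{Cn}(X^i))\subseteq\mathit{Cn}(f(X)^i)$. If $f$ is also injective on the constants of $X$ and $\mathcal Q$, then $f(\mathit{cl}_\mathcal Q(X))=\mathit{cl}_\mathcal Q(f(X))$.*

*(b) $\mathit{Cn}((X\cup Y)^i)$ and $\mathit{Cn}((X^\circ\cup Y)^i)$ contain the same members of $\mathbf{BCQ}_k[\Sigma]$.*

*(c) If $p\in\mathit{Cn}(X^i)\cap\mathbf{BCQ}_k$, then $p\in\mathit{Cn}(Y^i)$ for a set $Y$ of subqueries of members of $X$ with $\mathit{Len}(Y)\le k^{i+1}$.*

## 4 Locality

An ABox and a set of release conditions affect entailment only by determining which short queries may be disclosed. This section makes that observation precise. Fix $\mathcal T$, $\mathcal P$, a BUCQ $q$, and a frame $(k,\Sigma)$ for them. A constant is *outer* if it occurs neither in $\mathcal P$ nor in $q$.

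**Definition 4.** A *licence* is a finite set $L\subseteq\mathbf{BCQ}_k[\Sigma]$ with $\bot\notin\mathit{Cn}(L)$. A set $X$ of BCQs is *$L$-safe* if $\mathit{cl}(X)\cap\mathbf{BCQ}_k\subseteq L$. An *$L$-clash* for $q$ is a finite $L$-safe set $X$ such that $X+q_i$ is not $L$-safe for any $q_i\in q$.

If $X$ is $L$-safe, so is every subset of $\mathit{cl}(X)$. Moreover, $X$ uses only predicates and constants of $L$, because its one-atom subqueries are in $L$.

If $X$ is an $L$-clash, then by Lemma 1(b) so is $\mathit{cl}(X)\cap\mathbf{BCQ}_k$. We call this set the *normal form* of $X$. It is a subset of $L$, it is closed under subqueries, and it has the same outer constants as $X$.

**Definition 5.** The BUCQ $q$ is *local* for $\mathcal T$ and $\mathcal P$ if for every frame there is a number $\ell$ such that every licence that admits a clash for $q$ admits one of length at most $\ell$.

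**Example 1.** Let $\mathcal T=\emptyset$, $\mathcal P=\{\delta_2\}$ and $q=\mathsf{Outbreak}(c_0)$. For $n\geq1$, let $U=\{\mathsf{partOf}(c_{i-1},c_i)\mid1\le i\le n\}$ and

$$L=(\mathit{cl}(U+q)\cap\mathbf{BCQ}_k)\setminus\{\mathsf{Outbreak}(c_n)\}.$$

Then $U$ is an $L$-clash. Any $L$-clash $X$ in normal form is contained in $\mathit{cl}(U+q)$, so $\mathsf{Outbreak}(c_n)\in\mathit{cl}(X+q)\setminus\mathit{cl}(X)$. Hence $X$ contains a path of ground $\mathsf{partOf}$-atoms from $c_0$ to $c_n$, and it mentions every $c_i$. Therefore $q$ is not local. ∎

Now let $\mathcal G$ be a set of release conditions. We say that the frame *covers* $\mathcal G$ if the bodies of $\mathcal G$ have length at most $k$ and predicates in $\Sigma$. An ABox $\mathcal A$ consistent with $\mathcal T$ determines the licence

$$L_\mathcal A=\{p\in\mathit{Cn}(\mathcal A)\cap\mathbf{BCQ}_k[\Sigma]\mid h\in\mathit{Cn}(\mathcal A)\text{ for every instance }(p,h)\text{ of an ED of }\mathcal G\}.$$

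**Lemma 2.** *If the frame covers $\mathcal G$, then $\langle\mathcal T,\mathcal A,\mathcal P\cup\mathcal G\rangle\not\models_{\rm SC}q$ iff there is an $L_\mathcal A$-clash for $q$.*

Note that safety in Lemma 2 refers to the closure under $\mathcal P$ alone.

**Lemma 3.** *If $q$ is local for $\mathcal T$ and $\mathcal P$, then it is local for $\mathcal T$ and every extension of $\mathcal P$.*

## 5 Algorithms and complexity results

### 5.1 Arbitrary policies

We begin with the rewriting. Let $q$ be local and let $\mathcal P\cup\mathcal G$ be an extension. Take the least frame that covers $\mathcal G$, and let $\ell$ be as in Definition 5. Let $C$ be the set of constants of $\mathcal P$, $\mathcal G$ and $q$.

Up to renaming of the constants outside $C$, there are finitely many sets of BCQs over $\Sigma$ of length at most $\ell$. Let $\mathcal X$ contain one representative of each. For $X\in\mathcal X$, let $\vec x$ list its constants outside $C$. For $Y=X$ and for each $Y=X+q_i$, put

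$$\mathit{Safe}_Y(\vec x)=\bigwedge_{p\in\mathit{cl}(Y)\cap\mathbf{BCQ}_k}\Big(\mathit{PerfectRef}(p)\wedge\bigwedge_{(p,h)}\mathit{PerfectRef}(h)\Big).$$

The inner conjunction ranges over the instances of EDs of $\mathcal G$ with body $p$. The symbols $\vec x$ are treated as constants when computing the closure and the instances, and as free variables afterwards. Let $\mathit{New}(\vec x)$ state that the $\vec x$ are pairwise distinct, satisfy $\mathit{Ind}$, and are not in $C$. Define

$$\Phi_\ell=\bigwedge_{X\in\mathcal X}\neg\exists\vec x\,\Big(\mathit{New}(\vec x)\wedge\mathit{Safe}_X(\vec x)\wedge\bigwedge_{q_i\in q}\neg\mathit{Safe}_{X+q_i}(\vec x)\Big).$$

**Lemma 4.** *$\Phi_\ell$ is an FO rewriting of SC-entailment of $q$ for $\mathcal T$ and $\mathcal P\cup\mathcal G$. It is computable in time $2^{(n+\ell)^{O(1)}}$, where $n$ is the total size of $\mathcal T$, $\mathcal P$, $\mathcal G$ and $q$.*

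*Proof.* If $\vec c$ satisfies $\mathit{New}$, then $\vec x\mapsto\vec c$ is an injective renaming that fixes $C$. By Lemma 1(a), $\mathit{Safe}_Y(\vec c)$ holds in $\mathcal I_\mathcal A$ iff the renamed $Y$ is $L_\mathcal A$-safe. So $\Phi_\ell$ holds iff there is no $L_\mathcal A$-clash of length at most $\ell$. By locality and Lemma 2, this is equivalent to SC-entailment.

The set $\mathcal X$ has $(n+\ell)^{O(\ell)}$ members. Each closure involves $(n+\ell)^{O(n)}$ instances and short BCQs, and each entailment test and each call to $\mathit{PerfectRef}$ takes at most exponential time. ∎

We turn to lower bounds. They rest on licences whose clashes must all use many different constants.

**Definition 6.** An *obstruction of order $N$* for $q$ is a licence $L$ together with a colouring $\chi$ of its outer constants by $\{1,\dots,N\}$, such that an $L$-clash for $q$ exists and every such clash mentions a constant of each colour.

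**Lemma 5.** *The query $q$ is not local iff, in some frame, it has obstructions of every order.*

*Proof.* In an obstruction of order $N$, every clash has length at least $N/2$. This gives one direction.

Conversely, take a frame in which Definition 5 fails. A bound on the number of outer constants of a clash bounds the length of its normal form. So for every $N$ there is a licence $L$ that admits clashes, all of which have at least $N$ outer constants.

Choose an $L$-clash $X$ with the fewest outer constants. Let $L'$ consist of the members of $L$ whose outer constants all occur in $X$. For sets with no other outer constants, $L$-safety and $L'$-safety coincide. Hence $X$ is an $L'$-clash, and every $L'$-clash is an $L$-clash whose outer constants occur in $X$. By minimality, it mentions all of them. Any surjective colouring by $\{1,\dots,N\}$ now gives an obstruction. ∎

The next lemma turns an obstruction of order $N$ into a test for $N$-cliques. The essential point is that the release conditions do not depend on $N$.

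**Lemma 6.** *Fix $\mathcal T$, $\mathcal P$, $q$ and a frame. There is a set $\mathcal G$ of release conditions with the following property. From an obstruction $(L,\chi)$ of order $N$ and a graph $H$, one can compute in polynomial time a ground ABox $\mathcal A$, consistent with $\mathcal T$, such that*

$$\langle\mathcal T,\mathcal A,\mathcal P\cup\mathcal G\rangle\not\models_{\rm SC}q\iff H\text{ has a clique of size }N.$$

*For a fixed obstruction and graphs on $n$ given vertices, $\mathcal A$ is a subset of a fixed ABox with $O(n^{2k})$ assertions. The presence of each assertion is a conjunction of edge tests.*

*Proof.* Up to renaming, there are finitely many constant-free CQs $b(x_1,\dots,x_j)\neq\bot$ over $\Sigma$ of length at most $k$. For each of them, $\mathcal G$ contains

$$\forall\vec x\,\Big(Kb(\vec x)\to K\exists z\big(\mathsf{Ok}_b(z)\wedge\textstyle\bigwedge_{i\le j}\mathsf{Arg}_i(z,x_i)\big)\Big),$$

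where $\mathsf{Ok}_b$ and $\mathsf{Arg}_i$ are predicates outside $\Sigma$.

Introduce a new constant $(c,v)$ for each outer constant $c$ of $L$ and each vertex $v$ of $H$. Call $(c,v)$ and $(c',v')$ *compatible* if

- $\chi(c)=\chi(c')$ and $v=v'$, or
- $\chi(c)\ne\chi(c')$ and $v,v'$ are adjacent in $H$.

Let $\pi$ send $(c,v)$ to $c$ and fix the constants of $\mathcal P$ and $q$. Call a BCQ, or a set of BCQs, *coherent* if its outer constants are pairwise compatible pairs. Put

$$L_H=\{p\in\mathbf{BCQ}_k[\Sigma]\mid p\text{ is coherent and }\pi(p)\in L\}.$$

Since $\pi(L_H)\subseteq L$, Lemma 1(a) shows that $L_H$ is a licence.

Let $Y$ be coherent. Then $\mathit{cl}(Y)$ is coherent too, and $\pi$ is injective on the constants of $Y$, $\mathcal P$ and $q$. By Lemma 1(a), $Y$ is $L_H$-safe iff $\pi(Y)$ is $L$-safe. So a coherent set $X$ is an $L_H$-clash iff $\pi(X)$ is an $L$-clash.

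Suppose that $v_1,\dots,v_N$ form a clique. Replacing each outer constant $c$ of an $L$-clash by $(c,v_{\chi(c)})$ gives a coherent set, which is thus an $L_H$-clash.

Conversely, let $X$ be an $L_H$-clash. Any two of its constants occur together in a member of $\mathit{cl}(X)$ of length at most 2, and this member is in $L_H$. So $X$ is coherent, and $\pi(X)$ is an $L$-clash. It mentions all $N$ colours, and the corresponding vertices are pairwise adjacent.

It remains to realize $L_H$ by an ABox. Take all $p\in L_H$ and all $h$ such that $(p,h)$ is an instance of an ED of $\mathcal G$ with $p\in L_H$. Replace the variables of each of these BCQs by fresh constants of its own, and let $\mathcal A$ be the set of resulting atoms. It is consistent with $\mathcal T$, because $L_H$ is a licence and the new predicates do not occur in $\mathcal T$.

By construction, $L_H\subseteq L_\mathcal A$. Conversely, every $p\in L_\mathcal A$ has the form $b(\vec c)$ for one of the above $b$, and the corresponding head is in $\mathit{Cn}(\mathcal A)$. Each inserted head has its own witness for $z$, so this very head was inserted, and $p\in L_H$. Thus $L_\mathcal A=L_H$, and Lemma 2 gives the equivalence.

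The bounds on time and size hold because a member of $L_H$ has at most $2k$ constants. Its membership depends on $H$ only through the edges required by coherence. ∎

We can now state the dichotomy.

**Theorem 1.** *Let $\mathcal T$ be a DL-Lite$_\mathcal R$ TBox, $\mathcal P$ a policy and $q$ a BUCQ.*

1. *If $q$ is local for $\mathcal T$ and $\mathcal P$, then SC-entailment of $q$ is FO-rewritable for $\mathcal T$ and every extension of $\mathcal P$.*
2. *Otherwise, there is an extension of $\mathcal P$ for which SC-entailment of $q$ is, in data complexity, not in non-uniform AC$^0$, and not in PTIME unless FPT = W[1]. This holds already for ground ABoxes.*

*If $q$ is a BCQ, the same holds for IC-entailment.*

*Proof.* Item 1 is Lemma 4. For item 2, take the frame from Lemma 5 and the set $\mathcal G$ from Lemma 6.

Suppose the problem has constant-depth circuits of size $O(m^c)$ on inputs of $m$ bits, with $c\geq1$. For a fixed obstruction, the ABox of Lemma 6 is encoded by $O(n^{4k})$ bits, each a constant or a conjunction of edge tests. So for every $N$, cliques of size $N$ are detected by constant-depth circuits of size $O(n^{4kc})$. For $N>16kc$ this contradicts Rossman's bound.

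Suppose the problem is in PTIME. Being an obstruction is decidable, since only clashes in normal form, which are subsets of $L$, need to be inspected. Given $N$, we can therefore find an obstruction of order $N$ by exhaustive search, in time depending only on $N$. Lemma 6 then solves the clique problem in time $f(N)\cdot n^{O(1)}$ with $f$ computable.

Finally, the two semantics coincide on BCQs. ∎

Together with Lemma 3, Theorem 1 shows how far the result for acyclic policies can be generalized.

**Corollary 1.** *Among the classes of pairs $(\mathcal T,\mathcal P)$ that are closed under extensions, the pairs for which all BUCQs are local form the largest class on which SC-entailment of every BUCQ is FO-rewritable. The same holds with "in AC$^0$" in place of "FO-rewritable" and, if FPT ≠ W[1], with "in PTIME".*

The quantification over extensions cannot be dropped. In Example 1, $q$ is SC-entailed iff the ABox contains $\mathsf{Outbreak}(d)$ for every $d$ reachable from $c_0$ through zero or more ground $\mathsf{partOf}$-atoms. This property is in PTIME but is not FO-definable.

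The next result shows that no decidable condition captures the class of Corollary 1 exactly.

**Theorem 2.** *It is undecidable whether a given BCQ is local for a given policy, and also whether all BUCQs are. This holds even for the empty TBox.*

### 5.2 Layered policies

We now give sufficient conditions for locality. An ED *feeds* an ED $\delta$ if some predicate of its head reaches a predicate of the body of $\delta$. A policy is acyclic in the sense of [Cima et al., 2024] exactly when this relation has no cycles, loops included.

A *layering* of $\mathcal P$ is a partition into possibly empty sets $\mathcal P_1,\dots,\mathcal P_s$, with $s\ge1$, such that no ED of $\mathcal P_j$ feeds an ED of $\mathcal P_i$ when $i<j$. The strongly connected components of the feeding relation, in topological order, form a layering. Let $\kappa$ be the least $k$ in a frame for $\mathcal T$ and $\mathcal P$.

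**Definition 7.** Let $\mathcal Q\subseteq\mathcal P$.

- $\mathcal Q$ is *bounded* if there is $d$ such that, for every finite $X$, we have $\bot\in\mathit{Cn}(X^d)$ or $\mathit{Cn}(X^d)=\mathit{cl}_\mathcal Q(X)$. Rounds here refer to $\mathcal Q$.
- $\mathcal Q$ is *incremental*, with bound $m(\cdot)$, if the following holds for all $k\ge\kappa$, all $\mathcal P$-closed $Z$ with $\bot\notin Z$, and all $\beta\in\mathbf{BCQ}_k$. For each $p\in\mathit{cl}_\mathcal Q(Z+\beta)\cap\mathbf{BCQ}_k$ there is $Y\subseteq Z$ with $\mathit{Len}(Y)\le m(k)$ such that $\mathit{cl}_\mathcal Q(Y+\beta)$ contains $p$ or $\bot$.

Incrementality concerns the insertion of a single query. It is not preserved when layers are composed, since one insertion in a layer can cause many in the next (see Example 2). The following lemma avoids this difficulty by working in a maximal safe set, where it suffices to follow *one* new head from each layer.

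**Lemma 7.** *Let $\mathcal P$ have a layering into $s$ layers, each incremental with bound $m(\cdot)$. Let $q$ have $r$ disjuncts and let $(k,\Sigma)$ be a frame. Every licence that admits a clash for $q$ admits one of length at most $r\cdot s\cdot m(k)$.*

*Proof.* Let $X$ be an $L$-clash in normal form. Let $M$ be a maximal $L$-safe subset of $L$ containing $X$, and put $Z=\mathit{cl}(M)$. Then $Z$ is safe and $\mathcal P$-closed, $\bot\notin Z$, and every $Z+q_i$ is unsafe. Moreover,

$$Z+h\text{ is unsafe for every }h\in\mathbf{BCQ}_k\setminus Z,\tag{1}$$

since otherwise $h\in L$ and $M+h$ would be safe.

We prove the following claim by downward induction on $i=s,\dots,1$.

> Let $\beta\in\mathbf{BCQ}_k$ be such that $Z+\beta$ is unsafe and no predicate of $\beta$ reaches a body predicate of $\mathcal P_1\cup\dots\cup\mathcal P_{i-1}$. Then $Y+\beta$ is unsafe for some $Y\subseteq Z$ with $\mathit{Len}(Y)\le(s-i+1)\,m(k)$.

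Let $Z'=\mathit{cl}_{\mathcal P_i}(Z+\beta)$. If $Z'$ contains some $p\in\mathbf{BCQ}_k\setminus L$, the incrementality of $\mathcal P_i$ gives a suitable $Y$ of length at most $m(k)$.

Otherwise $Z'$ is not $\mathcal P$-closed, because $Z+\beta$ is unsafe. So some ED, say in $\mathcal P_j$, has an instance $(b,h)$ with $b\in Z'$ and $h\notin Z'$. Clearly $j\ne i$. If $j<i$, no predicate of $\beta$ or of a head of $\mathcal P_i$ reaches a predicate of $b$. Proposition 1(b) would then give $b\in Z$, and hence $h\in Z$. Therefore $j>i$, and in particular this case does not arise for $i=s$.

By (1), $Z+h$ is unsafe. The claim for $i+1$ applies to $h$ and gives $Y_1\subseteq Z$ of length at most $(s-i)\,m(k)$ with $Y_1+h$ unsafe. Incrementality gives $Y_2\subseteq Z$ of length at most $m(k)$ such that $\mathit{cl}(Y_2+\beta)$ contains $b$ or $\bot$. With $Y=Y_1\cup Y_2$, the set $\mathit{cl}(Y+\beta)$ contains $\bot$ or includes $Y_1+h$. This proves the claim.

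Apply the claim with $i=1$ to each disjunct of $q$. The union of the $r$ sets obtained is a subset of $Z$, hence safe, and so it is a clash. ∎

An ED is *linear* if its body has one atom. The *transitivity ED* for a role $R$ is $\forall x,y,z\,(K(R(x,y)\wedge R(y,z))\to KR(x,z))$. An *inheritance ED* over $R$ has the form $\forall x,y\,(K(A(x)\wedge R(x,y))\to KA(y))$.

**Definition 8.** $\mathcal P$ is *simple* for $\mathcal T$ if each strongly connected component of the feeding relation is of one of the following kinds:

- (S1) a single ED that does not feed itself;
- (S2) a set of linear EDs;
- (S3) a set of transitivity EDs and constant-free linear EDs;
- (S4) a single inheritance ED over a role whose transitivity ED is in $\mathcal P$.

Simplicity can be checked in polynomial time. The acyclic policies are those in which only (S1) occurs.

**Example 2.** Let $\mathcal T=\emptyset$ and $\mathcal P=\{\delta_1,\delta_2,\delta_3,\delta_4\}$, where

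$$\delta_4=\forall x,y\,\big(K(\mathsf{Published}(\mathsf{plan})\wedge\mathsf{movedTo}(x,y))\to K\,\mathsf{partOf}(x,y)\big).$$

The components $\{\delta_4\},\{\delta_3\},\{\delta_2\},\{\delta_1\}$ are of kinds (S1), (S3), (S4) and (S1), so $\mathcal P$ is simple. As a whole, $\mathcal P$ is neither bounded nor incremental. Adding $\mathsf{Published}(\mathsf{plan})$ to a long $\mathsf{movedTo}$-path yields a $\mathsf{partOf}$-atom between its endpoints, and this atom depends on the entire path. ∎

**Lemma 8.** *Every bounded $\mathcal Q\subseteq\mathcal P$ is incremental. Every $\mathcal Q\subseteq\mathcal P$ of one of the kinds (S1)–(S4) is incremental with bound $3k^2$.*

Lemmas 4, 7 and 8 give the next theorem. For IC-entailment, take the disjunction of the rewritings of the disjuncts.

**Theorem 3.** *Let $\mathcal T$ be a DL-Lite$_\mathcal R$ TBox, and let $\mathcal P$ have a layering into incremental layers. Then all BUCQs are local, and SC- and IC-entailment of BUCQs are FO-rewritable for $\mathcal T$ and every extension of $\mathcal P$. This applies to every simple policy. In that case clashes of length $O(r\,k^2\,(|\mathcal P|+1))$ suffice for a query with $r$ disjuncts, and the rewritings are computable in single exponential time.*

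For comparison, the rewriting of [Cima et al., 2024] for acyclic policies enumerates all CQs of length up to $r\cdot k^{|\mathcal P|}$, where $k$ is the maximum length of a CQ in $\mathcal P$. There are doubly exponentially many of these.

### 5.3 Unary policies

For the following class the boundary is decidable, and the lower bound becomes coNP-hardness.

**Definition 9.** A policy is *unary* if each of its EDs that is not a denial is constant-free, has a connected body, and has at most one frontier variable.

All example policies of [Cima et al., 2024] are unary, including the one in their coNP-hardness proof.

Fix $\mathcal T$ and a nonempty unary policy $\mathcal P$, with least frame $(\kappa,\Sigma)$. We may assume that all heads are connected, since splitting an ED along the components of its head does not change any set $\mathit{Cn}(X^i)$. Put $w=2\kappa^2|\mathcal P|$.

**Definition 10.** Consider a finite rooted tree of out-degree at most $w$ whose nodes are constants not occurring in $\mathcal P$. A member of $\mathbf{BCQ}_\kappa[\Sigma]$ may be *attached* to a node if its constants are among that node and its children. A *probe* is such a tree with a set $U$ of attached BCQs and one further BCQ $\beta$, attached to a *marked* node, such that

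$$\bot\notin\mathit{cl}(U+\beta)\quad\text{and}\quad\alpha\in\mathit{cl}(U+\beta)\setminus\mathit{cl}(U)$$

for some head $\alpha$ of an ED instance, where $\alpha$ mentions the root. The *depth* of the probe is the depth of the marked node.

A deep probe shows that one disclosure can have consequences far away from it. The next three lemmas lead from unboundedness to small obstructions.

**Lemma 9.** *If $\mathcal P$ is not bounded, there are probes of arbitrarily large depth.*

**Lemma 10.** *It is decidable whether there are probes of arbitrarily large depth. If there are, then for some fixed $\beta$, a probe with this $\beta$ and depth at least $t$ can be built in time polynomial in $t$.*

**Lemma 11.** *From a probe of depth at least $(N+1)\kappa$, one can compute in polynomial time an obstruction of order $N$ for $\beta$ in the frame $(\kappa,\Sigma)$.*

**Theorem 4.** *Given a DL-Lite$_\mathcal R$ TBox $\mathcal T$ and a unary policy $\mathcal P$, it is decidable whether $\mathcal P$ is bounded.*

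1. *If it is, all BUCQs are local, and SC- and IC-entailment of BUCQs are FO-rewritable for $\mathcal T$ and every extension of $\mathcal P$.*
2. *If it is not, there are a non-local BCQ and an extension of $\mathcal P$ for which SC- and IC-entailment are coNP-complete in data complexity.*

*Proof.* Item 1 follows from Lemma 8 and Theorem 3, with a single layer.

If there are arbitrarily deep probes, Lemmas 10 and 11 give a BCQ $\beta$ with obstructions of every order. By Lemma 5, $\beta$ is not local, so by item 1, $\mathcal P$ is not bounded. With Lemma 9, this shows that $\mathcal P$ is unbounded iff there are arbitrarily deep probes. By Lemma 10 this is decidable.

In the unbounded case, an obstruction of order $N$ for $\beta$ is computable in time polynomial in $N$. Lemma 6 is then a polynomial-time reduction from the clique problem, with $N$ part of the input, to non-entailment of $\beta$ under one fixed extension. Membership in coNP was recalled in Section 3. ∎

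## 6 Conclusions

For DL-Lite$_\mathcal R$, and for policies that may be extended with release conditions, locality is the exact condition for FO-rewritability of SC-entailment. If FPT ≠ W[1], it is also the exact condition for tractability. Simple policies form an easily recognized part of this class, and for unary policies the class is decidable. Since the semantics is that of [Cima et al., 2024], their confidentiality results apply unchanged.

We have not classified individual policies without extensions. We also leave open whether every non-local query becomes coNP-hard under some extension. By Lemma 6, it would suffice to construct obstructions in time polynomial in their order. A further direction is to treat ontology languages such as $\mathcal{EL}$, for which Proposition 1(b) fails.

## Appendix: Proofs of theorems and lemmas

### Proof of Lemma 1

(a) Since $\mathcal T$ has no constants, $f(\mathit{Cn}(W))\subseteq\mathit{Cn}(f(W))$ for every $W$. Also, $f$ maps instances of EDs of $\mathcal Q$ to instances. The inclusion follows by induction on $i$. For the equality, apply the inclusion also to an inverse of $f$.

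(b) By Proposition 1(b), $\mathit{Cn}(X\cup W)$ and $\mathit{Cn}(X^\circ\cup W)$ agree on $\mathbf{BCQ}_k[\Sigma]$ for every $W$. All bodies of instances lie in $\mathbf{BCQ}_k[\Sigma]$. So, by induction, the two computations apply the same instances in each round.

(c) The case $i=0$ is Proposition 1(b). If $p\in\mathit{Cn}(X^{i+1})$, then $p$ follows from subqueries of members of $X^{i+1}$ of total length at most $k$. Keep those that are subqueries of members of $X$. Each of the others is a subquery of a head whose body is in $\mathit{Cn}(X^i)$. Replace it by the set that the induction hypothesis gives for that body. The total length is at most $k\cdot k^{i+1}$. ∎

### Proof of Lemma 2

Write $\mathcal P'=\mathcal P\cup\mathcal G$. A set $\mathcal C\subseteq\mathit{Cn}(\mathcal A)$ is a CQ-censor iff $\mathit{Cn}(\mathcal C)$ is $\mathcal P'$-closed. So the optimal CQ-censors are the maximal $\mathcal P'$-closed subsets of $\mathit{Cn}(\mathcal A)$. Unions of chains of closed sets are closed. By Zorn's lemma, every $\mathcal P'$-closed subset of $\mathit{Cn}(\mathcal A)$ therefore lies in an optimal CQ-censor.

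We first show that, for $Y\subseteq\mathit{Cn}(\mathcal A)$,

$$\mathit{cl}_{\mathcal P'}(Y)\subseteq\mathit{Cn}(\mathcal A)\iff Y^\circ\text{ is }L_\mathcal A\text{-safe}.\tag{2}$$

Assume the left-hand side, and let $p\in\mathit{cl}(Y^\circ)\cap\mathbf{BCQ}_k$. The predicates of $p$ are in $\Sigma$. Both $p$ and the heads of the $\mathcal G$-instances with body $p$ are in $\mathit{cl}_{\mathcal P'}(Y)$. Hence $p\in L_\mathcal A$.

Assume the right-hand side. By Lemma 1(b), $\mathit{cl}(Y)\cap\mathbf{BCQ}_k[\Sigma]\subseteq L_\mathcal A$. In particular, all heads added by $\mathcal P$ are in $\mathit{Cn}(\mathcal A)$, so $\mathit{cl}(Y)\subseteq\mathit{Cn}(\mathcal A)$. Let $W$ be the set of heads of the $\mathcal G$-instances with body in $\mathit{cl}(Y)$. These bodies are in $L_\mathcal A$, so $W\subseteq\mathit{Cn}(\mathcal A)$.

No predicate of $W$ reaches a body predicate of $\mathcal P'$. By Proposition 1(b), every body in $\mathit{Cn}(\mathit{cl}(Y)\cup W)$ is already in $\mathit{cl}(Y)$. So $\mathit{Cn}(\mathit{cl}(Y)\cup W)$ is a $\mathcal P'$-closed subset of $\mathit{Cn}(\mathcal A)$, which proves (2).

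Suppose that $q$ is not SC-entailed, and let $\mathcal C$ be an optimal CQ-censor containing no disjunct of $q$. The finite set $\mathcal C^\circ$ is safe by (2). If some $\mathcal C^\circ+q_i$ were safe, then $q_i$ would be in $\mathit{Cn}(\mathcal A)$ and $(\mathcal C+q_i)^\circ$ would be safe. By (2), $\mathit{cl}_{\mathcal P'}(\mathcal C+q_i)$ would be a larger CQ-censor. So $\mathcal C^\circ$ is a clash.

Conversely, let $X$ be a clash in normal form, so that $X=X^\circ\subseteq\mathit{Cn}(\mathcal A)$. By (2), some optimal CQ-censor $\mathcal C$ contains $X$, and $\mathcal C^\circ$ is safe. If some $q_i$ were in $\mathcal C$, then $X+q_i\subseteq\mathcal C^\circ$ would be safe. So $\mathcal C$ contains no disjunct of $q$, and $\mathcal T\cup\mathcal C\not\models q$ by Proposition 1(a). ∎

### Proof of Lemma 3

Let $(k,\Sigma)$ be a frame for $\mathcal T$, $\mathcal P\cup\mathcal G$ and $q$, and let $L'$ be a licence in it. Put

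$$L=\{p\in\mathbf{BCQ}_{k^2}[\Sigma]\mid\mathit{cl}_\mathcal G(\{p\})\cap\mathbf{BCQ}_k\subseteq L'\}.$$

All subqueries of length at most 2 of members of $L$ are in $L'$. So $L$ is finite and, by Proposition 1(b), it is a licence in the frame $(k^2,\Sigma)$.

If $X$ is $L'$-safe with respect to $\mathcal P\cup\mathcal G$, then it is $L$-safe with respect to $\mathcal P$. Indeed, $\mathit{cl}_\mathcal G(\{p\})\subseteq\mathit{cl}_{\mathcal P\cup\mathcal G}(X)$ for every $p\in\mathit{cl}(X)$.

Conversely, let $X$ be $L$-safe with respect to $\mathcal P$, and let $p'\in\mathit{cl}_{\mathcal P\cup\mathcal G}(X)\cap\mathbf{BCQ}_k$. As in the previous proof, $p'$ follows from $\mathit{cl}(X)$ after one round of $\mathcal G$. By Lemma 1(c), $p'\in\mathit{cl}_\mathcal G(Y)$ for some $Y\subseteq\mathit{cl}(X)$ of length at most $k^2$. The conjunction of the members of $Y$ is in $\mathit{cl}(X)\cap\mathbf{BCQ}_{k^2}\subseteq L$. Hence $p'\in L'$.

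The two licences thus have the same clashes. So the bound for $\mathcal P$ in the frame $(k^2,\Sigma)$ is a bound for $\mathcal P\cup\mathcal G$ in the frame $(k,\Sigma)$. ∎

### Proof of Theorem 2

It is undecidable whether a deterministic two-counter machine $M$ halts when started with both counters at zero [Minsky, 1967]. We write EDs as rules whose displayed variables are all universally quantified. For each state $s$, the expression $C_s(x_1,\dots,x_4)$ abbreviates $\exists u\bigwedge_{i\le4}R_{s,i}(u,x_i)$. Every added head has its own variable $u$, so $C_s$ behaves in the rounds like a 4-ary predicate.

Let $s_0$ be the initial state and $s_f$ the halting state. The policy contains

$$\begin{aligned}
S(x)\wedge E(x,y)&\to S(y), & E(z,z')&\to\mathit{Le}(z,z)\wedge C_{s_0}(z,z,z,z),\\
\mathit{Le}(z,x)\wedge E(x,y)&\to\mathit{Le}(z,y), & C_{s_f}(z,t,x,y)&\to\bot.
\end{aligned}$$

A transition from $s$ to $s'$ that increments the first counter, finds it zero, or decrements it from a positive value contributes, respectively,

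$$\begin{aligned}
C_s(z,t,x,y)\wedge E(t,t')\wedge E(x,x')&\to C_{s'}(z,t',x',y),\\
C_s(z,t,z,y)\wedge E(t,t')&\to C_{s'}(z,t',z,y),\\
C_s(z,t,x,y)\wedge E(t,t')\wedge\mathit{Le}(z,x')\wedge E(x',x)&\to C_{s'}(z,t',x',y).
\end{aligned}$$

The second counter is treated symmetrically.

Let $U_n=\{E(c_{i-1},c_i)\mid 1\le i\le n\}$. By induction, $C_s(c_z,c_t,c_x,c_y)\in\mathit{cl}(U_n)$ iff $z<n$, $z\le t\le n$, and after $t-z$ steps $M$ is in state $s$ with counters $x-z$ and $y-z$. So, for $n\geq1$, we have $\bot\in\mathit{cl}(U_n)$ iff $M$ halts within $n$ steps.

Suppose $M$ halts within $n\ge1$ steps, and let $X$ be finite. If $\mathit{Cn}(X)$ contains a walk of $n$ ground $E$-atoms, then by Lemma 1(a), $\bot$ is derived no later than it is from $U_n$. Suppose there is no such walk. No $E$-atom is ever derived, and the recursive rules for $S$ and $\mathit{Le}$ advance along $E$. So all their heads are present after $n+1$ rounds. Each transition rule advances $t$ along $E$, so the closure is complete after $2n+3$ rounds. Thus the policy is bounded, and all BUCQs are local by Lemmas 7 and 8.

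Suppose $M$ does not halt. Then $\bot\notin\mathit{cl}(U_n+S(c_0))$ for every $n$. The argument of Example 1, with $S$ and $E$ in place of $\mathsf{Outbreak}$ and $\mathsf{partOf}$, shows that $S(c_0)$ is not local. ∎

### Proof of Lemma 8

Let $k$, $Z$, $\beta$ and $p$ be as in Definition 7.

Suppose $\mathcal Q$ is bounded, with $d$ rounds. We have $p\in\mathit{cl}_\mathcal Q(X)$ for some finite $X\subseteq Z+\beta$, so $\mathit{Cn}(X^d)$ contains $p$ or $\bot$. As $Z$ is closed under subqueries, Lemma 1(c) gives the bound $k^{d+1}$. In case (S1), $\mathcal Q$ is bounded with $d=1$ by Proposition 1(b), and the bound is $k^2$.

For the other cases, let $\mathit{lin}$ be the closure operator of the linear EDs of $\mathcal Q$. In case (S4) it is just $\mathit{Cn}$. By Proposition 1(b), a one-atom body always follows from a single BCQ. By induction on rounds,

$$\mathit{lin}(W)=\mathit{Cn}\Big(\bigcup_{u\in W}\mathit{lin}(\{u\})\Big).$$

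Put $B=\mathit{lin}(\{\beta\})$. In case (S2) we get $\mathit{cl}_\mathcal Q(Z+\beta)=\mathit{Cn}(Z\cup B)$, and the bound is $k$.

In cases (S3) and (S4), $B$ mentions only the at most $2k$ constants of $\beta$. An *$R$-path* from $c$ to $d$ is a nonempty sequence of ground atoms $R(c,c_1),\dots,R(c_j,d)$ in $Z\cup B$. We shorten paths as in the incremental evaluation of transitive closure [Dong et al., 1995]. If the transitivity ED for $R$ is in $\mathcal P$, a shortest $R$-path has no two consecutive atoms in $Z$, since $Z$ is $\mathcal P$-closed. Its inner vertices are therefore distinct constants of $\beta$, and it has at most $2k+1$ atoms.

Define a set $F$ of ground atoms as follows.

- In case (S3), $F$ contains $R(c,d)$ if the transitivity ED for $R$ is in $\mathcal Q$ and there is an $R$-path from $c$ to $d$.
- In case (S4), with concept $A$ and role $R$, the set $F$ contains $A(d)$ if there is an $R$-path from some $c$ with $A(c)\in Z\cup B$ to $d$.

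Each $e\in F$ is in $\mathit{cl}_\mathcal Q(Y_e+\beta)$ for some $Y_e\subseteq Z$ of length at most $2k+2$. Let

$$M=\mathit{Cn}\Big(Z\cup B\cup\bigcup_{e\in F}\mathit{lin}(\{e\})\Big).$$

This set is closed under the linear EDs of $\mathcal Q$. Each of its ground atoms lies in $Z$, in $B$, or in a single $\mathit{lin}(\{e\})$. We claim that $M$ is $\mathcal Q$-closed.

In case (S4), $\mathit{Cn}(\{A(d)\})$ contains no ground role atom, and no ground $A$-atom other than $A(d)$. So the claim follows from the definition of $F$.

In case (S3), let the transitivity ED for $S$ be in $\mathcal Q$, and let $S(c,d)\in M$ with $c\ne d$. We show that $S(c,d)\in F$. This is clear if the atom is in $Z\cup B$. Otherwise it is in $\mathit{lin}(\{R(c',d')\})$ for some $R(c',d')\in F$. Then $\{c',d'\}=\{c,d\}$, because the linear EDs are constant-free.

Take an $R$-path from $c'$ to $d'$. Apply Lemma 1(a), mapping $(c',d')$ to the arguments of each atom of this path in turn. Since $Z$ and $B$ are each closed under $\mathit{lin}$, we obtain $S$-atoms in $Z\cup B$ along the path. They all follow its direction if $(c,d)=(c',d')$, and all go against it otherwise. Either way they form an $S$-path from $c$ to $d$, so $S(c,d)\in F$.

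The $S$-atoms of $F$ form a transitive relation, and instances of transitivity with a premise $S(c,c)$ are trivial. This proves the claim.

Hence $p\in M$. By Proposition 1(b), $p$ follows from subqueries of total length at most $k$, each taken from $Z$, from $B$, or from some $\mathit{lin}(\{e\})$. Collect those from $Z$ and the sets $Y_e$ for those of the last kind. This gives the bound $k(2k+2)\le3k^2$. ∎

### Proof of Lemma 9

Let $n=|\mathcal P|$. A set with $e\ge1$ constants receives at most $ne$ heads, so its closure is complete after $ne$ rounds.

Fix $j_0\geq1$ and let $d=n(w+1)^{j_0+n}$. As $\mathcal P$ is not bounded, there is a finite $X$ with $\bot\notin\mathit{Cn}(X^d)$ and $\mathit{Cn}(X^d)\ne\mathit{cl}(X)$. Then each round $i\le d$ adds a head outside $\mathit{Cn}(X^{i-1})$. By Lemma 1(b), this fact and $\bot\notin\mathit{Cn}(X^d)$ persist when $X$ is replaced by $X^\circ$. So assume $X\subseteq\mathbf{BCQ}_\kappa[\Sigma]$.

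At most $n$ heads have no constant. Hence some round $j$ with $j_0\le j\le j_0+n$ adds a head $h_0(c_0)\notin\mathit{Cn}(X^{j-1})$ that has a constant $c_0$.

*Supports.* Let $\gamma\notin X$ be a head with a constant, first added in round $i$. Choose a set $S_\gamma\subseteq X^{i-1}$ of at most $\kappa$ BCQs such that $\mathit{Cn}(S_\gamma)$ contains the body of an instance with head $\gamma$. This body is connected and has a constant. By Proposition 1(c), we may assume that every member of $S_\gamma$ has a constant.

For a constant $c$, let $S_c$ be the union of the sets $S_\gamma$ over the at most $n$ such heads $\gamma$ with constant $c$. Let $D_c$ be the set of constants of $S_c$ other than $c$. Then $|D_c|\le w$.

*Unfolding.* Consider the tree of sequences $c_0c_1\cdots c_t$ with $t\le j$ and $c_{i+1}\in D_{c_i}$, regarded as fresh constants. For a node $s$ of depth less than $j$ that ends in $c$, let $\rho_s$ send $c$ to $s$ and each $c'\in D_c$ to $sc'$. Attach $\rho_s(S_c\cap X)$ to $s$. Let $V$ be the set of all attached BCQs.

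We claim that if a head $h(c)\notin X$ is first added in round $i\le j$, and $s$ ends in $c$ and has depth at most $j-i$, then $h(s)\in V^i$. We use induction on $i$. The map $\rho_s$ sends the members of $S_{h(c)}\cap X$ into $V$. The other members of $S_{h(c)}$ are heads from earlier rounds, and $\rho_s$ sends their constants to nodes of depth at most $j-i+1$. By the induction hypothesis, their images are in $V^{i-1}$. The ED that produced $h(c)$ is constant-free, so it produces $h(s)$ by round $i$.

In particular, the copy $\alpha$ of $h_0(c_0)$ at the root is in $\mathit{cl}(V)$.

Let $f$ send each node to its last element and fix the constants of $\mathcal P$. Then $f(V)\subseteq X$. By Lemma 1(a), $\alpha\notin\mathit{Cn}(V^{j-1})$ and $\bot\notin\mathit{Cn}(V^d)$. Since $V$ has at most $(w+1)^j$ constants, $\mathit{Cn}(V^d)=\mathit{cl}(V)$. So $\bot\notin\mathit{cl}(V)$.

*Choice of $\beta$.* Let $V'\subseteq V$ be minimal with $\alpha\in\mathit{cl}(V')$. Deriving $\alpha$ takes at least $j$ rounds, so $V'$ has at least $j/n$ constants. At most $(w+1)^t$ nodes have depth at most $t$. Hence some $\beta\in V'$ mentions a node of depth at least $\log_{w+1}(j_0/n)$, and it is attached to that node or to its parent. By minimality, $U=V'\setminus\{\beta\}$ and $\beta$ form a probe. As $j_0$ was arbitrary, the lemma follows. ∎

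### Proof of Lemma 10

Order the children of each node. Label a node with its number of children, the members of $U$ attached to it and, if it is marked, $\beta$. In the label, write $0$ for the node and $i$ for its $i$-th child. There are finitely many labels.

We show that the labelled trees representing probes are effectively definable in monadic second-order logic. Let $W$ be $U$ or $U+\beta$. A set $J$ of heads over the tree is described by one set of nodes for each ED with a frontier variable, and one bit for each other ED.

By Proposition 1(b), a BCQ of length at most $\kappa$ is in $\mathit{Cn}(W\cup J)$ iff it follows from at most $\kappa$ members of $W\cup J$. Each member is given by a node and one of finitely many shapes. Whether the BCQ follows is a computable function of these shapes, its own shape, and the equalities among the nodes involved. So membership in $\mathit{Cn}(W\cup J)$ is FO-definable from the tree and $J$.

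The same then holds for the statement that $J$ contains the head of every instance whose body is in $\mathit{Cn}(W\cup J)$. Denials that mention constants never apply here. Quantifying universally over all $J$ with this property defines membership in $\mathit{cl}(W)$, and with it the conditions of Definition 10.

Every monadic second-order sentence over finite labelled trees can be effectively translated into an equivalent deterministic bottom-up tree automaton, and emptiness of such automata is decidable [Thatcher and Wright, 1968]. Let the automaton for probes have $a$ states. We can decide whether it accepts a tree whose marked node has depth greater than $a$. If it does not, the depth of probes is bounded.

If it does, fix such a tree. Two proper ancestors of the marked node receive the same state. Repeating the context between them $t$ times gives an accepted tree of size $O(t)$, whose marked node has depth at least $t$ and an unchanged label. After renaming nodes, all these probes have the same $\beta$. ∎

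### Proof of Lemma 11

Let $Z=\mathit{cl}(U+\beta)$, let $\alpha$ be as in Definition 10, and put $L=(Z\cap\mathbf{BCQ}_\kappa)\setminus\{\alpha\}$. Then $L$ is a licence, computable in polynomial time, and $U$ is an $L$-clash for $\beta$.

For $1\le i\le N$, let *band $i$* consist of the nodes of depth $i\kappa,\dots,(i+1)\kappa-1$. These are outer constants, since the constants of $\beta$ have depth at least $(N+1)\kappa$. Give colour $i$ to band $i$, and colour 1 to all remaining outer constants. We show that every $L$-clash mentions a constant of every band.

First, the depths of two constants of a connected $p\in Z\cap\mathbf{BCQ}_\kappa$ differ by at most $\kappa$. To see this, write $Z=\mathit{Cn}(W)$, where $W$ consists of $U+\beta$ and the added heads. By Proposition 1(a), the two constants are joined by a path of at most $\kappa$ role atoms in the canonical model of $W$. Consecutive constants on this path are equal or occur in a common member of $W$. Within a member of $W$, depths differ by at most 1.

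Now suppose some clash avoids band $i$, and let $X$ be its normal form. Since $X\subseteq Z$, we have $\mathit{cl}(X+\beta)\subseteq Z$. So being a clash means that

$$\alpha\in\mathit{cl}(X+\beta)\setminus\mathit{cl}(X).$$

Call a node *shallow* if its depth is less than $i\kappa$. By the previous paragraph, a connected member of $X$ with a shallow constant has only shallow constants. Let $X_1$ be the set of these members, and let $X_2$ consist of $\beta$ and the other connected members of $X$. The sets $X_1$ and $X_2$ share no constant. Each member of $X$ is a conjunction of connected members of $X$, so $\mathit{cl}(X+\beta)=\mathit{cl}(X_1\cup X_2)$.

In computing this closure, assign each head with a shallow constant to the side of $X_1$, and every other head to the side of $X_2$. Heads have at most one constant, so the two sides never share a constant. A head with a shallow constant comes from a connected body that mentions this constant. By Proposition 1(c), that body follows from the first side alone. By induction, the first side stays within $\mathit{cl}(X_1)$.

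The BCQ $\alpha$ is connected and mentions the root, which is shallow. By Proposition 1(c) again, $\alpha\in\mathit{cl}(X_1)\subseteq\mathit{cl}(X)$, a contradiction. ∎
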